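# Backtracking a bounded number of steps approximates the whole consensus basin of monotone majority dynamics on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backtracking dynamical cavity method counts the configurations that reach an attractor within $p$ steps, with $p$ fixed as the size $n$ grows. A basin of attraction also contains configurations whose transients diverge with $n$, and these could carry almost all of its weight. We rule this out for the consensus state of synchronous majority dynamics on random $d$-regular graphs, for every $d\ge3$, with always-stay tie-breaking when $d$ is even. With high probability, *every* configuration that leads to consensus can be made to reach it within $p$ steps by changing a fraction $O((\log p)^{-c})$ of its nodes. On a typical graph, the backtracking entropies therefore approximate the entropy of the whole basin, up to an error and a shift in magnetization that vanish as $p\to\infty$. For all but countably many initial magnetizations, we show that the $p\to\infty$ limit of the maximal Bethe entropy is the exact exponent of the *expected* size of the basin in the pairing model. A variant with a vanishing fraction of forced nodes gives the corresponding exponent for any tail of the final magnetization.

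## I. Introduction

A basin of attraction is defined by running a dynamics for as long as it takes to settle. Cavity methods on sparse graphs describe only a bounded number of time steps. The backtracking dynamical cavity method (BDCM) of Behrens, Hudcová and Zdeborová [1] connects the two by counting the configurations that lie $p$ steps before an attractor. It takes $n\to\infty$ first and then increases $p$. The method has since been applied to other cellular automata [2] and to the search for initial minorities that take over a graph [3].

This order of limits needs a justification. For majority dynamics the energy argument only bounds the transient by a multiple of $n$, and a few active nodes may start an avalanche that no fixed $p$ detects. Two questions make the issue concrete.

*Question 1:* Among all configurations of magnetization $m$ that eventually reach the all $+1$ state, can the slow ones be exponentially more numerous than the fast ones, however large we take $p$? Can a slow takeover start from a substantially smaller set than any fast one?

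*Question 2:* What is the exponential rate of the probability that a random configuration of magnetization $m$ on a random graph reaches consensus, with no limit on time? What is the rate for ending with magnetization at least $a$?

We answer both for the two monotone rules of Ref. [1]: simple majority for odd $d$, and always-stay tie-breaking for even $d$. Our main result is geometric. The whole basin of the all $+1$ state lies within a small Hamming distance of its $p$-step part (Theorem 1). This holds for all configurations at once and assumes neither replica symmetry nor distance from a dynamical phase transition. It answers Question 1 in the negative, up to an arbitrarily small shift of $m$. Theorem 3 answers Question 2 in the pairing model, for all but countably many $m$.

Most rigorous work on this dynamics concerns typical initial conditions. Kanoria and Montanari [4] bound the consensus threshold on trees, using stable structures to obtain their lower bounds. Benjamini et al. [5] show that most nodes are temporarily 2-periodic after a bounded time, which does not control later avalanches. Sets that force consensus are known as dynamic monopolies [6], and Gärtner and Zehmakan [7] bound their size from below on random regular graphs. Large deviation principles for local statistics [8,9] apply to any fixed number of steps, but not to the final state.

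For irreversible dynamics, the cavity analysis of a finite time horizon was developed in Refs. [10,11]. There a node that is switched on stays on, so a cascade can be accelerated by adding seeds. Under the majority rule an added seed usually disappears at once. Overcoming this is the main step of our proof (Theorem 2).

We do not treat the always-change rule or the spin glass, which are not monotone. We also do not claim that the replica symmetric formula holds on a typical graph. We prove it for the expected size of the basin.

## II. Setting and Notation

Fix $d\ge3$ and let $n\to\infty$ with $dn$ even. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. A *random regular graph* $G=(V,E)$ is uniform among simple $d$-regular graphs on $n$ nodes. In the *pairing model* the $dn$ half-edges are matched uniformly, and neighbours are counted with multiplicity. The pairing model is simple with probability bounded away from zero, and is then a random regular graph [12]. We write $e(P)$ for the number of edges inside $P\subseteq V$.

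We identify a configuration $\mathbf x\in\{\pm1\}^V$ with its set $A$ of $+1$ nodes. Let $W$ be the adjacency matrix if $d$ is odd, and the adjacency matrix plus the identity if $d$ is even. Put $r=\lfloor d/2\rfloor+1$. Every row of $W$ sums to $D=2r-1$, and both rules read

$$F(A)=\Big\{i:\sum_{j\in A}W_{ij}\ge r\Big\}.$$

The map $F$ preserves inclusion. The *trajectory* of $A$ is $A_t=F^t(A)$. It ends in an attractor of length one or two, whose average magnetization is denoted $m_{\rm attr}$.

Among the sets $A$ of size $k$, let $Z_p(k)$ count those with $F^p(A)=V$. Let $Z_\infty(k;a)$ count those with $m_{\rm attr}\ge a$. Thus $\frac1n\log Z_p$ is the backtracking entropy of the all $+1$ attractor, and $Z_\infty(k;1)$ counts its whole basin.

We use two modified dynamics.

- The trajectory *pinned* on $B\subseteq V$ is $A_0=A\cup B$, $A_{t+1}=F(A_t)\cup B$.
- Let $\Pi\subseteq V\times\{0,1\}$ and $\tau\ge1$. The trajectory *forced* by $\Pi$ from time $\tau$ starts at $Y_0=A$ and follows $F$, except that for $t\ge\tau$
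$$Y_t=F(Y_{t-1})\cup\{i:(i,t\bmod2)\in\Pi\}.$$

Let $\pi$ be the projection of $V\times\{0,1\}$ onto $V$. If $B\supseteq\pi(\Pi)$, the pinned trajectory contains the forced one at all times.

## III. Backtracking the Whole Basin

**General idea.** We first shorten an arbitrary transient to $p$ steps by pinning a fraction of order $1/\log p$ of the nodes. We then replace the pins by a change of the initial condition. Setting a ball of radius $p$ to $+1$ around each pin would cost far too much. Instead, we show that a configuration on its way to consensus offers enough support for small trees of $+1$ nodes to survive. These trees hold the pins in place.

**Theorem 1.** *Fix $0<\varepsilon\le1/4$ and an integer $p\ge e^{C/\varepsilon}$. With high probability a random regular graph has the following property. For every $A$ whose attractor has $m_{\rm attr}\ge1-\varepsilon$, there is $A'\supseteq A$ with*

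$$|A'\setminus A|\le C\varepsilon^cn\qquad\text{and}\qquad F^p(A')=V.$$

**Theorem 2.** *With high probability a random regular graph has the following property. Suppose that the trajectory $(A_t)$ of $A$ pinned on $B$ reaches $V$. Then there is $A'\supseteq A$ with*

$$|A'\setminus A|\le C(|B|/n)^c\,n\qquad\text{and}\qquad F^t(A')\supseteq A_t\ \text{ for all }t\ge0.$$

In the language of opinion dynamics, Theorem 2 says that a takeover achieved with a few permanently stubborn agents can be achieved, at least as fast, by changing a few initial opinions.

**Two time steps at once.** Let $\tilde V=V\times\{0,1\}$, and join $(i,0)$ to $(j,1)$ by $W_{ij}$ edges. We call this $D$-regular bipartite graph the *cover*, and its elements *vertices*. The *state* of a trajectory at time $t$ is

$$X_t=\big(A_t\times\{t\bmod2\}\big)\cup\big(A_{t+1}\times\{(t+1)\bmod2\}\big).$$

One step of $F$ updates one side of the cover. A vertex on that side belongs to the new state exactly when it has at least $r$ neighbours in the old one.

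The *closure* $\operatorname{cl}(X)$ of $X\subseteq\tilde V$ is obtained by repeatedly adding vertices that have at least $r$ neighbours in the current set. Adding them one at a time defines a *closure order* on $\operatorname{cl}(X)\setminus X$. In this order, each vertex has $r$ neighbours that lie in $X$ or come earlier. For ordinary and pinned trajectories, induction gives

$$X_t\subseteq\operatorname{cl}(X_T)\qquad\text{for all }t\ge T.\tag{1}$$

The following bound is the energy argument of Goles and Olivos [13].

**Lemma 1.** *Every ordinary or pinned trajectory satisfies $\sum_{t\ge0}|X_t\triangle X_{t+1}|\le Dn$.*

*Proof.* Let $E_t=\sum_{i,j}W_{ij}x_i^{t+1}x_j^t$, so that $|E_t|\le Dn$. By symmetry of $W$,

$$E_{t+1}-E_t=\sum_i(x_i^{t+2}-x_i^t)\,(W\mathbf x^{t+1})_i.$$

A node with $x_i^{t+2}\ne x_i^t$ is not pinned, so $x_i^{t+2}$ is the sign of the odd integer $(W\mathbf x^{t+1})_i$. Each such node contributes at least $2$. ∎

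**Sparsity.** A graph is *$(\gamma,\theta)$-sparse* if $e(P)\le(1+\gamma)|P|$ whenever $|P|\le\theta n$. It is *nearly $(\gamma,\theta)$-sparse* if this holds for all such $P$ that avoid one exceptional set of at most $\gamma n$ nodes. Sparsity is the only property of the random graph that we use in this section. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $0<\gamma\le1/4$.*

*(i) With high probability a random regular graph is $(\gamma,\theta_\gamma)$-sparse, where $\theta_\gamma=(2e^3d^2)^{-1/\gamma}$.*

*(ii) For every $\Lambda$ there is $\theta>0$ such that, for large $n$, the pairing model is nearly $(\gamma,\theta)$-sparse with probability at least $1-e^{-\Lambda n}$.*

**Shortening a transient.** We wait for a quiet moment and force the few nodes that are about to turn negative. From then on the state only grows. We accelerate the growth by cutting sparse sets into small components, as is done in network dismantling [14].

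**Lemma 3.** *Let $0<\varepsilon\le1/4$ and $1/n\le\theta\le1$. Let $G$ be a nearly $(\varepsilon,\theta)$-sparse $d$-regular multigraph, and let $p\ge C/(\varepsilon\theta)$. For every $A$ there are $\tau\le p$ and $\Pi$ with $|\Pi|\le15\varepsilon n$ such that the state of the forced trajectory is constant from time $p$ on. This constant state contains the final state of the ordinary trajectory of $A$.*

*Proof.* By Lemma 1 there is $T\le D/\varepsilon$ with $|X_T\triangle X_{T+1}|\le\varepsilon n$. Put $\tau=T+2$ and $K=\lceil1/\varepsilon\rceil$. Divide a closure order of $\operatorname{cl}(X_T)\setminus X_T$ into consecutive *blocks* of $\lfloor\theta n\rfloor$ vertices, the last possibly shorter. There are at most $4/\theta+1$ blocks.

For a given block, let $P$ be its projection with the exceptional nodes removed. Let $P'$ be the union of the components of $G[P]$ that have more than $K$ nodes. A maximal spanning forest of $G[P']$ omits at most

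$$e(P')-|P'|+|P'|/K\le2\varepsilon|P|$$

edges. Delete one end of each omitted edge. In the remaining forest, repeatedly delete a deepest node whose subtree has more than $K$ nodes. This takes at most $|P|/K$ further deletions. After at most $3\varepsilon|P|$ deletions in total, all components of $G[P]$ have at most $K$ nodes.

Let $\Pi$ consist of

- the set $X_T\setminus X_{T+1}$;
- the vertices of $\operatorname{cl}(X_T)$ that lie over exceptional nodes;
- in each block, the vertices that lie over the nodes deleted for that block.

Then $\Pi\subseteq\operatorname{cl}(X_T)$ and $|\Pi|\le\varepsilon n+2\varepsilon n+12\varepsilon n$. After removing $\Pi$, each block induces components of at most $2K$ vertices in the cover.

Let $Y_t$ be the forced trajectory and $\tilde Y_t$ its state. The first part of $\Pi$ ensures $Y_{T+2}\supseteq Y_T$. Monotonicity then gives $Y_{t+2}\supseteq Y_t$ for all $t\ge T$, so $\tilde Y_t$ increases from time $T$ on. It stays inside $\operatorname{cl}(X_T)$, and it contains $X_T\cup\Pi$ from time $T+2$ on. Moreover, every vertex with $r$ neighbours in $\tilde Y_t$ belongs to $\tilde Y_{t+1}$.

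Suppose that $t\ge T+2$ and that $\tilde Y_t$ contains all blocks before a given one. In each component of the given block with $\Pi$ removed, the earliest missing vertex has $r$ neighbours in $\tilde Y_t$, and is added in the next step. The block is therefore filled within $2K$ steps. Hence $\tilde Y_t=\operatorname{cl}(X_T)$ for all $t\ge T+2+2K(4/\theta+1)$. The last assertion follows from (1). ∎

**Holding a set in place.** For the rest of this section, $n$ is large and $G$ is simple and $(\gamma_0,\eta)$-sparse, with

$$\gamma_0=\frac1{10d},\qquad\eta=\theta_{\gamma_0}.$$

Put $\delta=\eta/(40D(D+1))$.

We say that $Q\subseteq\tilde V$ is *supported by* $S\subseteq\tilde V$ if every vertex of $Q\setminus S$ has at least $r$ neighbours in $Q\cup S$. A union of sets supported by $S$ is supported by $S$.

**Lemma 4.** *Let $S\subseteq X\subseteq\tilde V$ satisfy $\operatorname{cl}(X)=\tilde V$ and $|X\setminus S|\le\delta n$. For every $B\subseteq V$ there is a set $Q\supseteq B\times\{0,1\}$, supported by $S$, with $|Q|\le C(|B|/n)^cn$.*

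The reason is that a vertex in a supporting tree receives one vote from its parent, so it needs only $r-1$ children. Growth with threshold $r-1$ is fast whenever growth with threshold $r$ succeeds at all.

*Proof. Step 1: growth with threshold $r-1$.* Let $Z\subseteq\tilde V$ have at most $\eta n$ vertices, and let $Z_0,Z_1\subseteq V$ be the projections of its two sides. The number of cover edges inside $Z$ is at most

$$e(Z_0\cup Z_1)+e(Z_0\cap Z_1)+|Z_0\cap Z_1|\le\big(\tfrac32+\gamma_0\big)|Z|\le\tfrac85|Z|.\tag{2}$$

Set $I_0=S$. Obtain $I_{t+1}$ from $I_t$ by adding all vertices with at least $r-1$ neighbours in $I_t$. Put $M=\lfloor\eta n/(2D+2)\rfloor$, so that $D\delta n\le M/10$.

Suppose that at least $M$ vertices lie outside $I_t\cup X$. Let $Z$ be the first $M$ of them in a closure order for $X$. Each $z\in Z$ has $r$ neighbours that lie in $I_t$, in $X\setminus S$, or earlier in $Z$. At most $M/10$ vertices have a neighbour in $X\setminus S$. By (2), at most $4M/5$ vertices of $Z$ have two or more earlier neighbours in $Z$. The remaining vertices of $Z$, at least $M/10$ of them, enter $I_{t+1}$.

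After $t_0=\lceil20n/M\rceil\le C$ rounds, the set $I=I_{t_0}$ therefore misses at most $M+\delta n\le2M$ vertices.

*Step 2: most vertices lie in bounded supported sets.* Assign to each $z\in I\setminus S$ exactly $r-1$ *children*, chosen among its neighbours that entered strictly earlier. Vertices of $S$ have no children. We count every vertex among its own descendants. Call an edge inside $I$ *free* if neither end is a child of the other.

The descendants of the two ends of a free edge form a set supported by $S$. Indeed, each member outside $S$ has its $r-1$ children in the set. It also has one further neighbour there, namely a parent or the other end of the free edge. The set has at most $K_0=2r^{t_0}\le C$ vertices.

Call a vertex *anchored* if it belongs to $S$ or to one of these sets. Every anchored vertex lies in a supported set of size at most $K_0$.

Let $N$ be the set of unanchored vertices of $I$. Each $z\in N$ has exactly $D-(r-1)=r$ neighbours $z'$ that are not its children. If such a $z'$ lies in $I$, the edge $zz'$ is not free, so $z$ is a child of $z'$. In that case $z'\in N$, since the children of an anchored vertex are anchored. Counting the pairs $(z,z')$ gives

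$$r|N|\le D\,|\tilde V\setminus I|+(r-1)|N|.$$

Thus $|N|\le2DM$, and at most $(2D+2)M\le\eta n$ vertices of $\tilde V$ are unanchored.

*Step 3: the remaining nodes.* We now work in $G$. Put $q=\lceil d/2\rceil\ge2$. Let $U_0$ be the set of nodes with an unanchored copy, so $|U_0|\le\eta n$. Let $U_{t+1}$ consist of the nodes of $U_t$ that have at most $q-2$ neighbours outside $U_t$. Each of them has at least $d-q+2\ge q+1$ neighbours in $U_t$. By sparsity,

$$(q+1)|U_{t+1}|\le e(U_t)+e(U_{t+1})\le(1+\gamma_0)\big(|U_t|+|U_{t+1}|\big).$$

Our choice of $\gamma_0$ then gives

$$|U_t|\le\big(q-\tfrac14\big)^{-t}n.\tag{3}$$

The *level* $\ell(v)$ of a node is the least $t$ with $v\notin U_t$. Assign to each node of positive level exactly $q-1$ children, chosen among its neighbours of lower level. Nodes of level zero have no children. Define descendants and free edges in $G$ as before.

The number $w(v)$ of descendants of $v$ satisfies

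$$w(v)\le(\ell(v)+1)(q-1)^{\ell(v)}\le C\big(q-\tfrac12\big)^{\ell(v)}.$$

Choose $\alpha>1$ with $(q-\frac12)^\alpha<q-\frac14$. By (3), $\sum_vw(v)^\alpha\le Cn$. Hölder's inequality gives, for every $R\subseteq V$,

$$\sum_{v\in R}w(v)\le C(|R|/n)^{1-1/\alpha}\,n.\tag{4}$$

Every node $v$ descends from an end of a free edge. To see this, take a neighbour $v'$ that is not a child of $v$. Either $vv'$ is free, or $v$ is a child of $v'$. In the second case repeat the argument from $v'$. The level increases at each repetition, so the procedure stops.

Choose such a free edge for each node of $B$. Let $R$ be the set of their ends and $Q_0$ the set of descendants of $R$. Then $B\subseteq Q_0$ and $|R|\le2|B|$. Every node of $Q_0$ with positive level has at least $q$ neighbours in $Q_0$. Its two copies therefore have at least $r$ neighbours in $Q_0\times\{0,1\}$: for odd $d$ we have $r=q$, and for even $d$ we have $r=q+1$ and the two copies are adjacent.

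Both copies of a node of level zero are anchored. For each such copy in $Q_0\times\{0,1\}$, take a supported set of size at most $K_0$ that contains it. Let $Q$ be the union of these sets and $Q_0\times\{0,1\}$. Then $Q$ is supported by $S$ and $|Q|\le2K_0|Q_0|$. The size bound follows from (4). ∎

**Removing the pins.** The set of $+1$ nodes changes over time, so a single support is not enough. By Lemma 1, however, the support has to be renewed only a bounded number of times.

*Proof of Theorem 2.* By Lemma 2(i), we may assume that $G$ is $(\gamma_0,\eta)$-sparse. We may also assume $|B|\le\delta n/4$, since otherwise $A'=V$ works for a large enough $C$. Write $\tilde B=B\times\{0,1\}$, and let $X_t$ be the state of the pinned trajectory.

Divide the times $0,1,2,\ldots$ greedily into maximal intervals $J_1,J_2,\ldots$ such that

$$\sum_{t:\ t,\,t+1\in J_j}|X_t\triangle X_{t+1}|\le\delta n/2.$$

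Each finite interval, together with the step that follows it, accounts for more than $\delta n/2$ changes. By Lemma 1 there are $k\le2D/\delta+1$ intervals, and the last is infinite. Define

$$S_j=\Big(\bigcap_{t\in J_j}X_t\Big)\setminus\tilde B.$$

If $X$ is the state at the first time of $J_j$, then $|X\setminus S_j|\le\delta n$. By (1), $\operatorname{cl}(X)=\tilde V$. So Lemma 4 applies to every $S_j$.

We construct the supports backward in time. Put $B_{k+1}=B$. For $j=k,\ldots,1$, let $Q_j\supseteq B_{j+1}\times\{0,1\}$ be the set supported by $S_j$ that Lemma 4 provides. Let $B_j$ consist of $\pi(Q_j)$ and all its neighbours in $G$. Then

$$|B_j|/n\le C(|B_{j+1}|/n)^c.$$

Since $k$ is bounded in terms of $d$, we obtain $|B_1|\le C(|B|/n)^cn$ with new constants. Every $Q_j$ contains $\tilde B$.

Set $A'=A\cup B_1$, and let $X'_t$ be the state of its ordinary trajectory. We claim that

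$$X'_t\supseteq X_t\cup Q_j\qquad\text{for all }t\in J_j.\tag{5}$$

For $t=0$ this holds because both $A'$ and $F(A')$ contain $\pi(Q_1)\supseteq B$. Assume (5) at some $t\in J_j$. Monotonicity gives $X'_{t+1}\supseteq X_{t+1}\setminus\tilde B$. There are two cases.

- If $t+1\in J_j$, then $X'_{t+1}\supseteq S_j$. Every vertex of $Q_j\setminus S_j$ lies in $X'_t$ and has $r$ neighbours in $Q_j\cup S_j\subseteq X'_t$. Hence $X'_{t+1}\supseteq Q_j$.
- If $t+1\in J_{j+1}$, we use $X'_t\supseteq B_{j+1}\times\{0,1\}$. This set contains $Q_{j+1}$ and all its neighbours in the cover. Hence $X'_{t+1}\supseteq Q_{j+1}$.

In both cases $X'_{t+1}$ contains $\tilde B$, and so it contains $X_{t+1}$. This proves (5) and the theorem. ∎

*Proof of Theorem 1.* With high probability $G$ is $(\varepsilon,\theta_\varepsilon)$-sparse and satisfies Theorem 2. The time $C/(\varepsilon\theta_\varepsilon)$ required by Lemma 3 is at most $e^{C/\varepsilon}$, after enlarging the constant. Apply that lemma to $A$.

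Since $m_{\rm attr}\ge1-\varepsilon$, the final forced state misses at most $\varepsilon n$ vertices. Let $B$ consist of their projections together with $\pi(\Pi)$. Then $|B|\le16\varepsilon n$, and the trajectory pinned on $B$ equals $V$ at time $p$. Theorem 2 provides $A'$. ∎

## IV. Applications

### A. Entropy of the basin on a typical graph

**Corollary 1.** *Fix $\varepsilon$ and $p$ as in Theorem 1, and put $j=\lfloor C\varepsilon^cn\rfloor$. With high probability a random regular graph satisfies, for all $k\le n-j$,*

$$Z_p(k)\le Z_\infty(k;1)\le Z_\infty(k;1-\varepsilon)\le\binom nj\,Z_p(k+j).$$

*Proof.* Only the last inequality needs an argument. By monotonicity we may enlarge the set $A'$ of Theorem 1 until $|A'\setminus A|=j$. Each $A'$ then arises from at most $\binom nj$ sets $A$. ∎

The entropy of the whole basin thus lies between two backtracking entropies at the same finite $p$, up to the error $\frac1n\log\binom nj$. Both this error and the shift $2j/n$ in magnetization vanish as $\varepsilon\to0$. The bounds also cover the homogeneous attractors of Ref. [1], which may have $o(n)$ nodes of the opposite sign.

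### B. Smallest initial set that forces consensus

Let $\kappa_p(G)$ be the least size of a set with $F^p(A)=V$. Let $\kappa_\infty(G)=\min_p\kappa_p(G)$ be the size of the smallest dynamic monopoly. Ref. [3] estimates $\kappa_p$ with the BDCM.

**Corollary 2.** *For each fixed $p\ge2$, with high probability a random regular graph satisfies*

$$0\le\kappa_p(G)-\kappa_\infty(G)\le\frac{Cn}{(\log p)^c}.$$

*Moreover, with high probability $\kappa_\infty(G)$ is within $Cn^{1-c}$ of its median.*

*Proof.* The first assertion is Theorem 1 with $\varepsilon=C/\log p$. The finitely many $p$ for which this exceeds $1/4$ are absorbed in the constant.

For the second, let $G$ and $G'$ be simple $(\gamma_0,\eta)$-sparse graphs that differ in $O(n^{2/3})$ edges. Let $B$ be the set of ends of these edges. A trajectory on $G$ is contained in the corresponding trajectory on $G'$ pinned on $B$. The proof of Theorem 2 applies to $G'$ and gives $\kappa_\infty(G')\le\kappa_\infty(G)+Cn^{1-c}$. The same holds with the two graphs exchanged.

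We use the following concentration inequality [12, Theorem 2.19]. If a function of a pairing changes by at most $L$ when two pairs exchange partners, then it deviates from its mean by $u$ or more with probability at most $2\exp(-u^2/(dnL^2))$. Apply this to the least number of pairs in which a pairing differs from a member of a given family. If the family has probability bounded away from zero, this distance is at most $n^{2/3}$ with high probability. Take the family of simple $(\gamma_0,\eta)$-sparse graphs with $\kappa_\infty$ at most the median, and then the family with $\kappa_\infty$ at least the median. ∎

### C. Exact exponents of the expected basin sizes

In this subsection $G$ is drawn from the pairing model. For $m\in(-1,1)$ put $k_m=\lfloor(1+m)n/2\rfloor$ and $H(m)=\lim\frac1n\log\binom n{k_m}$.

**The Bethe entropy.** Suppose that nodes carry labels from a finite set. A *star* consists of the label of a node and the ordered labels of its $d$ neighbours. For a probability law $\mu$ on a prescribed set of allowed stars, let $\nu$ be the joint law of the centre and a uniformly chosen neighbour. We call $\mu$ *admissible* if $\nu$ is symmetric. With $\mathcal H$ the Shannon entropy, put

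$$\Phi(\mu)=\mathcal H(\mu)-\frac d2\,\mathcal H(\nu).$$

A maximum over an empty set is $-\infty$.

First take as labels the sequences $(x^0,\ldots,x^p)$ with $x^p=+1$. Allow the stars whose centre obeys the majority rule. Let $\phi_p(m)$ be the maximum of $\Phi$ over admissible laws in which $x^0$ has mean $m$. This $\Phi$ is the Bethe functional behind the replica symmetric equations of Ref. [1]. Appending $+1$ to all labels shows that $\phi_p$ is nondecreasing in $p$. Write $\phi_\infty$ for its limit.

Next take as labels the sequences $(x^0,\ldots,x^{p+2})$ with $x^{p+2}=x^p$, each together with a subset of $\{0,1\}$ that records the node's copies in $\Pi$. Allow the stars whose centre obeys the rule forced from time $\tau$. Let $\phi_{p,\varepsilon}(m,a)$ be the maximum of $\Phi$ over $1\le\tau\le p$ and over admissible laws such that

- the mean of $x^0$ is $m$;
- the mean of $(x^p+x^{p+1})/2$ is at least $a$;
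- the mean number of forced copies is at most $\varepsilon$.

Define $\psi(m,a)=\inf_{\varepsilon>0}\sup_p\phi_{p,\varepsilon}(m,a)$.

**Theorem 3.** *In the pairing model the following limits hold in $[-\infty,\log2]$.*

*(a) For all but countably many $m\in(-1,1)$,*

$$\lim_{n\to\infty}\frac1n\log\mathbb E\,Z_\infty(k_m;1)=\lim_{p\to\infty}\phi_p(m).$$

*(b) For each $a\in(-1,1)$ and all but countably many $m\in(-1,1)$,*

$$\lim_{n\to\infty}\frac1n\log\mathbb E\,Z_\infty(k_m;a)=\psi(m,a).$$

Subtracting $H(m)$ gives the exponents of the probabilities in Question 2. Reversing all signs gives those of the events $m_{\rm attr}\le a$. By Markov's inequality, the formulas are also upper bounds on the entropies of a typical graph.

We use two standard first moment estimates, derived in Appendix B for either choice of labels.

- **(F1)** The expected number of allowed labellings whose empirical star law lies in a set $\mathcal K$ of admissible laws is at most $\exp(n\sup_{\mathcal K}\Phi+O(\log n))$.
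- **(F2)** If $\mathcal K$ is a neighbourhood of an admissible law $\mu$, this expectation is at least $\exp(n\Phi(\mu)-o(n))$.

In expectation, pins can be removed by changing the graph.

**Lemma 5.** *Fix a set $B$ of $b$ nodes and put $n'=n+(d-1)b$. Let $N_B(k)$ count the sets of size $k$ whose trajectory pinned on $B$ reaches $V$ within $p$ steps. Then*

$$\mathbb E\,N_B(k)\le2^b\binom{dn'}{d(d-1)b}\sum_{k'=k}^{k+db}\mathbb E\,Z'_p(k'),$$

*where $Z'$ refers to the pairing model on $n'$ nodes. The same holds for the condition $m_{\rm attr}\ge a$, with $Z'_\infty(k';a)$ on the right.*

*Proof.* Split each node of $B$ into $d$ new nodes. Each inherits one half-edge and receives $d-1$ new ones. Match the $v=d(d-1)b$ new half-edges among themselves in any way. This embeds pairs of pairings injectively into the pairings on $n'$ nodes. The image has probability

$$\frac{(dn-1)!!\,(v-1)!!}{(dn'-1)!!}=\binom{dn'/2}{v/2}\Big/\binom{dn'}{v}\ge\binom{dn'}{v}^{-1}.$$

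Start all new nodes at $+1$. Each has at least $d-1\ge\lceil d/2\rceil$ neighbours among the new nodes, so they remain $+1$. The other nodes therefore follow the pinned trajectory. Both conditions are preserved, since the number of $-1$ nodes is unchanged at every time and $n'\ge n$. The new initial set has between $k$ and $k+db$ elements, and it arises from at most $2^b$ sets $A$. ∎

*Proof of Theorem 3.* We write $o_\varepsilon$ for quantities that vanish with $\varepsilon$, uniformly in $p$ and in large $n$. For the given $a$, with $a=1$ in part (a), let $L(m)$ and $U(m)$ be the lower and upper limits of

$$\frac1n\log\Big(\mathbb E\,Z_\infty(k_m;a)\Big/\binom n{k_m}\Big).$$

The conditions that define $Z_p$ and $Z_\infty$ are preserved when $A$ is enlarged. Hence $Z_p(k)/\binom nk$ and $Z_\infty(k;a)/\binom nk$ are nondecreasing in $k$, and $L$ and $U$ are nondecreasing.

*Part (a).* For $m'<m$, this monotonicity together with (F2) and (F1) gives

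$$\phi_p(m')-H(m')\le\liminf_n\frac1n\log\frac{\mathbb E\,Z_p(k_m)}{\binom n{k_m}}\le\phi_p(m)-H(m).$$

The second inequality also uses the continuity of $\Phi$ on the compact set of admissible laws. So $g=\phi_\infty-H$ is nondecreasing. Since $Z_p\le Z_\infty$, we also get $g(m-)\le L(m)$.

For the upper bound, fix a small $\varepsilon$ and a large $\Lambda$. Choose $\theta$ by Lemma 2(ii) with $\gamma=\varepsilon$, and then $p$ by Lemma 3. On a nearly sparse graph, every set in the basin reaches $V$ within $p$ steps when pinned on a suitable set of $b=\lfloor15\varepsilon n\rfloor$ nodes. By symmetry, for any fixed $B$ of this size,

$$\mathbb E\,Z_\infty(k_m;1)\le2^ne^{-\Lambda n}+\binom nb\,\mathbb E\,N_B(k_m).$$

Apply Lemma 5 and (F1). The prefactors amount to $e^{o_\varepsilon n}$. The magnetizations on $n'$ nodes lie within $C\varepsilon$ of $m$, and $\phi_p\le\log2$. Therefore

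$$U(m)\le\max\{\log2-\Lambda,\ g(m+C\varepsilon)+o_\varepsilon\}.$$

Letting $\Lambda\to\infty$ and then $\varepsilon\to0$ gives $U(m)\le g(m+)$. Thus $L=U=g$ at every continuity point of the monotone function $g$.

*Part (b).* On a nearly sparse graph, Lemma 3 assigns to each set counted by $Z_\infty(k_m;a)$ an allowed labelling of the second kind. It has at most $15\varepsilon n$ forced copies and final magnetization at least $a$. Distinct sets give distinct labellings. By Lemma 2(ii), (F1) and compactness,

$$U(m)+H(m)\le\max\{\log2-\Lambda,\ \sup_p\phi_{p,15\varepsilon}(m,a)\}.$$

Hence $U(m)\le\psi(m,a)-H(m)$.

Conversely, fix a small $\varepsilon$, an integer $p$, and a pair $(\tau,\mu)$ allowed in the definition of $\phi_{p,\varepsilon}(m,a)$. Mixing $\mu$ with an arbitrarily small weight of the unforced all $+1$ star makes its final magnetization strictly larger than $a$. By (F2), for large $n$ the expected number of pairs $(A,\Pi)$ with the following properties is at least $e^{n(\Phi(\mu)-\varepsilon)}$:

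- the initial magnetization is within $\varepsilon$ of $m$;
- $|\Pi|\le2\varepsilon n$;
- the forced trajectory is 2-periodic from time $p$ on, with magnetization at least $a$.

For each such pair, the trajectory pinned on any $B\supseteq\pi(\Pi)$ has $m_{\rm attr}\ge a$.

Given a large $n'$ with $dn'$ even, put $b=\lceil2\varepsilon n'\rceil$ and $n=n'-(d-1)b$. There are only $e^{o_\varepsilon n}$ choices of $\Pi$ and of $|A|$. Fix the choice that contributes most, and a set $B\supseteq\pi(\Pi)$ of size $b$. By Lemma 5, some $k'$ with magnetization within $C\varepsilon$ of $m$ satisfies

$$\mathbb E\,Z'_\infty(k';a)\ge e^{n(\Phi(\mu)-o_\varepsilon)}.$$

A labelling is determined by $(A,\Pi)$, so $\Phi(\mu)\le\log8$. We may therefore replace $n$ by $n'$ in this exponent. By monotonicity,

$$L(m+C\varepsilon)\ge\sup_p\phi_{p,\varepsilon}(m,a)-H(m)-o_\varepsilon.$$

Letting $\varepsilon\to0$, we conclude that

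$$L(m)\le U(m)\le\psi(m,a)-H(m)\le L(m+).$$

All four quantities agree at every continuity point of the monotone function $L$. ∎

## V. Conclusion

For monotone majority dynamics on random regular graphs, a bounded number of steps back from consensus comes close to every point of its basin. Taking $n\to\infty$ before $p\to\infty$ thus loses no entropy, up to an arbitrarily small shift of the initial magnetization. Stubborn agents of vanishing density do not change the density needed for a takeover. For the expected size of the basin, the limit of the maximal Bethe entropies is exact outside a countable set of magnetizations.

Several questions remain. The rate $(\log p)^{-c}$ covers the worst configuration and is too slow to explain the accuracy seen numerically at small $p$. We have not shown that the entropy of a typical graph converges as $n\to\infty$, nor determined when it equals the exponent of the expectation. For mixed and rattling attractors we obtain only the tails of the magnetization, in expectation and with forced nodes. Basins selected by energy, and the always-change rule, require an argument that does not rely on monotonicity.

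## Appendix A: Proof of Lemma 2

Call a set of $s$ nodes *dense* if it spans more than $(1+\gamma)s$ edges. It then contains $j=\lceil(1+\gamma)s\rceil\le2s$ matched pairs of half-edges. These can be chosen in at most $((ds)^2/2)^j/j!$ ways. Any $j\le dn/4$ prescribed disjoint pairs occur with probability at most $(2/(dn))^j$. For $s\le n/(ed)$, the expected number of dense sets of size $s$ is therefore at most

$$\Big(\frac{en}s\Big)^s\Big(\frac{eds}n\Big)^j\le\Big[e^3d^2\Big(\frac sn\Big)^\gamma\Big]^s.\tag{A1}$$

For $s\le\theta_\gamma n$ this is at most $2^{-s}$, and it tends to zero for each fixed $s$. The sum over $s$ tends to zero by dominated convergence. Conditioning on simplicity proves (i).

For (ii), let $\theta\le\gamma/4$ be small, and suppose that the graph is not nearly $(\gamma,\theta)$-sparse. Removing dense sets one after another yields disjoint dense sets, each of size at most $\theta n$, with total size above $\gamma n$. A disjoint union of dense sets is dense. We can thus form $k=\lfloor\gamma/(2\theta)\rfloor$ disjoint dense sets with sizes in $[\theta n,2\theta n]$. Their total size lies in $[\gamma n/4,\gamma n]$.

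At most $2\gamma n\le dn/4$ pairs are needed to witness their density, so the estimates (A1) multiply. The probability of this event is at most

$$n^k\big[e^3d^2(2\theta)^\gamma\big]^{\gamma n/4}.$$

For small enough $\theta$ and large $n$, this is below $e^{-\Lambda n}$. ∎

## Appendix B: The first moment

We recall the usual count; see, for example, Ref. [15]. Stars with a given empirical law $\mu$ can be assigned to the nodes in $e^{n\mathcal H(\mu)+O(\log n)}$ ways. Such an assignment asks $N_{xy}=dn\,\nu(x,y)$ half-edges to lead from label $x$ to label $y$. A compatible pairing exists exactly when $N$ is symmetric with even diagonal. By Stirling's formula, the probability of compatibility is then

$$\frac{\prod_{x<y}N_{xy}!\ \prod_x(N_{xx}-1)!!}{(dn-1)!!}=e^{-\frac{dn}2\mathcal H(\nu)+O(\log n)}.$$

There are polynomially many empirical laws, which proves (F1).

The admissible laws form a polytope defined by rational constraints, so its rational points are dense. Take a rational point close to $\mu$, with common denominator $u$. Use it on the largest multiple of $2u$ nodes that fits, and give the remaining nodes the unforced all $+1$ star. The resulting matrix $N$ is symmetric, and its diagonal is even because $dn$ is even. Continuity of $\Phi$ proves (F2). ∎
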